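# A SHORT PROOF OF THE LIMIT THEORY FOR WEIGHTED QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

### Abstract

The weighted quantile regression (WQR) estimate of Xiong and Tian averages regression quantiles with weights built from the sparsity function. We give a short, self-contained proof of its asymptotic normality in the fixed-dimensional linear model with iid errors, under the usual design conditions and a positive error density at the quantiles used. The proof evaluates the subgradient inequality at one point of a fixed finite set. It needs no expansion of the objective function, uniform convergence theorem or argmin theorem. We also prove the efficiency bounds against least squares (LS) and composite quantile regression (CQR) for a growing number of equally spaced quantiles. The bounds against LS assume an almost everywhere continuous density with finite variance. For such errors we further show that the limiting efficiency is at least 93.6%.

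*Key words:* Regression quantiles, Subgradient inequality, Asymptotic normality, Asymptotic relative efficiency.

## 1 Introduction

When regression errors are iid, quantile regression (QR; Koenker and Bassett, 1978) estimates the same slope at every quantile level, so several levels can be pooled. One may add the loss functions, as in CQR (Zou and Yuan, 2008), or average the fitted slopes (Koenker, 1984; Zhao and Xiao, 2014). The WQR estimate of Xiong and Tian (2019) is an average of the second kind. Their main theorem gives its normal limit, from which they derive two efficiency bounds.

The difficulty in the limit theorem is that the loss is not smooth and is minimized at a random point. The simplest complete treatment known to us is the convexity argument of Pollard (1991), Hjort and Pollard (1993) and Knight (1998), whose lemmas also underlie recent work such as Brunel (2025). It has three stages. The objective function is expanded to second order at fixed points. A convexity lemma makes the expansion uniform on compact sets. A second lemma shows that uniformly close functions have close minimizers. A different short derivation (Phillips, 1991) relies on Taylor expansions of generalized functions.

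In this article, we replace the first stage by the mean and variance of a sum of indicators, and the other two by a single chain of inequalities (Lemma 1). Beyond elementary probability, the proof of normality uses only the Lindeberg central limit theorem.

The argument has clear antecedents. Locating a solution through inequalities at other points is the device of Minty (1962). Monotonicity of estimating functions was exploited by Jurečková (1977), Brown (1985) and Ritov (1987); see Cui (2026, Theorem 13.3.1) for a recent statement of this type. A finite grid also appears in Pollard's proof of the convexity lemma. Our contribution is the direct proof, which never controls the approximation between grid points. We have not seen it elsewhere.

Section 2 states the results, with Theorems 1–3 numbered as in Xiong and Tian (2019). Section 3 is a brief discussion. The conditions and all proofs are in the Appendix.

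## 2 The Weighted Quantile Regression Estimate and Its Properties

Let

$$Y_i=x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\beta\in\mathbb R^p$ and the errors have distribution function $F$ and density $f$. With $\rho_\tau(r)=r\{\tau-1(r\le0)\}$, the QR estimate is any measurable choice of

$$(\hat c_\tau,\hat\beta_\tau)\in\operatorname*{argmin}_{a,b}\sum_{i=1}^n\rho_\tau(Y_i-a-x_i^Tb). \tag{2}$$

Given levels $0<\tau_1<\dots<\tau_K<1$, put $q(t)=f(F^{-1}(t))$ and

$$w_k=\frac{q(\tau_k)}{\sqrt{\tau_k(1-\tau_k)}},\qquad W=\sum_{k=1}^Kw_k,\qquad V=\sum_{j,k=1}^K\frac{\tau_j\wedge\tau_k-\tau_j\tau_k}{\sqrt{\tau_j(1-\tau_j)}\sqrt{\tau_k(1-\tau_k)}}.$$

The WQR estimate is

$$\hat\beta_{WQR}=\frac1W\sum_{k=1}^Kw_k\hat\beta_{\tau_k}. \tag{3}$$

Write $\tilde x_i=x_i-\bar x$ and $D=\lim n^{-1}\sum_i\tilde x_i\tilde x_i^T$.

**Theorem 1** *Fix $\tau_1,\dots,\tau_K$. Under conditions C1–C3 (Appendix),*

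$$\sqrt n(\hat\beta_{WQR}-\beta)\xrightarrow{D}N(0,\Sigma_{WQR}),\qquad \Sigma_{WQR}=\frac{V}{W^2}D^{-1}.$$

*The same holds if the $w_k$ in (3), including those in $W$, are replaced by consistent estimates.*

Remark: Xiong and Tian write $D=\lim n^{-1}X^TX$. This agrees with our $D$ for centered covariates, the convention of Zou and Yuan (2008). Since (2) fits an intercept, the centered matrix is the correct one in general.

### 2.1 Asymptotic relative efficiency

From now on $\tau_k=k/(K+1)$. The asymptotic relative efficiency (ARE) is the ratio of the competitor's limiting covariance to $\Sigma_{WQR}$. We assume $q(\tau_k)>0$ throughout.

**(1) Comparison with LS**

If $\sigma^2=\operatorname{var}(\varepsilon)<\infty$, the LS slope has limiting covariance $\sigma^2D^{-1}$. Hence $\mathrm{ARE}_1(K,f)=\sigma^2W^2/V$.

**Theorem 2** *If $f$ is continuous almost everywhere, then*

$$\limsup_{K\to\infty}\frac V{W^2}\le\frac{\pi^2-8}{16\,(E[f(\varepsilon)])^2}.$$

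*If also $\sigma^2<\infty$, then*

$$\theta_1(f):=\liminf_{K\to\infty}\mathrm{ARE}_1(K,f)\ge\frac{16\sigma^2(E[f(\varepsilon)])^2}{\pi^2-8}.$$

Xiong and Tian also announce an efficiency above 70% against LS. Theorem 2 alone does not give this. For the density $\frac34(1-x^2)_+$ of Hodges and Lehmann (1956), $\sigma^2=1/5$ and $E[f(\varepsilon)]=3/5$, so the bound is about $0.616$. The next result proves the announced claim with a larger constant.

**Proposition 1** *If $f$ is continuous almost everywhere and $\sigma^2<\infty$, then*

$$\theta_1(f)\ge\frac{12B^4}{\pi^2-8}>0.936,\qquad B=\int_0^1\{t(1-t)\}^{1/4}dt=\frac{\Gamma(5/4)^2}{\Gamma(5/2)}=0.6180\ldots$$

**(2) Comparison with CQR**

The limiting covariance of CQR (Zou and Yuan, 2008, Theorem 2.1) is $(C/Q^2)D^{-1}$, where $C=\sum_{j,k}(\tau_j\wedge\tau_k-\tau_j\tau_k)$ and $Q=\sum_kq(\tau_k)$. We use this only to identify the ratio to be bounded:

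$$\mathrm{ARE}_2(K,f)=\frac C{Q^2}\cdot\frac{W^2}V. \tag{4}$$

The factor $C/Q^2$ is printed inverted in the corresponding display of Xiong and Tian.

**Theorem 3** *For every density $f$ that is positive at the quantiles used, $\mathrm{ARE}_2(K,f)\ge K(K+2)/(3V)$. Consequently,*

$$\inf_f\liminf_{K\to\infty}\mathrm{ARE}_2(K,f)\ge\frac4{3(\pi^2-8)}\approx0.7132.$$

Remark: Xiong and Tian state Theorems 2 and 3 with ordinary limits. Our statements give theirs whenever those limits exist, as they do for bounded, almost everywhere continuous $f$. Section A.4 shows that they need not exist in general.

## 3 Discussion

The convexity argument compares values of the objective function on a whole sphere with a random center, and so it needs uniform convergence. A single subgradient already excludes a half-space of possible minimizers. The exclusion survives a small displacement of the point at which the subgradient is taken, so that point can be drawn from a finite set fixed in advance. Pointwise convergence then suffices. The minimizer need not be unique, and its $\sqrt n$-consistency comes out of the same inequality.

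We have treated the linear model only. The local and penalized extensions of Xiong and Tian are not considered here.

## Appendix

### A.1 Conditions

We write $|\cdot|$ for the Euclidean norm.

**C1.** The dimension $p$ is fixed, the $x_i$ are nonrandom, and $n^{-1}\sum_i\tilde x_i\tilde x_i^T\to D$, a positive definite matrix.

**C2.** $\max_{i\le n}|\tilde x_i|/\sqrt n\to0$.

**C3.** The errors are iid, and $F$ has a finite positive derivative $q(\tau_k)$ at each $F^{-1}(\tau_k)$.

The appendix in which Xiong and Tian list their conditions was absent from the version available to us. The conditions above are the standard ones for iid errors (Koenker, 2005, Section 4.2), with continuity of the density weakened to differentiability of $F$ at $K$ points. Section A.4 also covers the alternative condition of Zou and Yuan (2008).

### A.2 Proof of Theorem 1

**Lemma 1** *Let $\hat u_n$, $v_n$ and $S_n(u)$, $u\in\mathbb R^d$, be random vectors in $\mathbb R^d$, with $v_n=O_p(1)$. Suppose that for each fixed $u$,*

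$$\text{(a)}\quad S_n(u)^T(\hat u_n-u)\le0,\qquad\qquad\text{(b)}\quad S_n(u)=u-v_n+o_p(1).$$

*Then $\hat u_n=v_n+o_p(1)$.*

*Proof.* Fix $\delta,M>0$ and a finite set $G$ that comes within $\delta$ of every point of norm at most $M+3\delta$. Consider the event that $|v_n|\le M$ and $|S_n(u)-(u-v_n)|\le\delta$ for all $u\in G$.

On this event write $\hat u_n-v_n=re$, with $r\ge0$ and $|e|=1$, and pick $u\in G$ within $\delta$ of $v_n+3\delta e$. Then $|u-v_n|\le4\delta$ and $|S_n(u)-3\delta e|\le2\delta$. The latter gives $S_n(u)^Te\ge\delta$ and $|S_n(u)|\le5\delta$. By (a),

$$\delta r\le S_n(u)^T(\hat u_n-v_n)\le S_n(u)^T(u-v_n)\le20\delta^2.$$

Since $G$ is finite, (b) now gives $\limsup_nP(|\hat u_n-v_n|>20\delta)\le\limsup_nP(|v_n|>M)$. Let $M\to\infty$. ∎

*Proof of Theorem 1.* Fix one level $\tau=\tau_k$, and write $c=F^{-1}(\tau)$ and $q=q(\tau)$. By C3, $F(c)=\tau$. Put

$$z_i=\frac1{\sqrt n}\begin{pmatrix}1\\D^{-1/2}\tilde x_i\end{pmatrix},\qquad u=\sqrt n\begin{pmatrix}a-c+\bar x^T(b-\beta)\\D^{1/2}(b-\beta)\end{pmatrix}.$$

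By C1 and C2, $\sum_iz_iz_i^T\to I$, $\sum_i|z_i|^2\to p+1$ and $\max_i|z_i|\to0$. In the variable $u$, the objective in (2) is $L_n(u)=\sum_i\rho_\tau(\varepsilon_i-c-z_i^Tu)$. Let $\hat u_n$ be the minimizer corresponding to $(\hat c_\tau,\hat\beta_\tau)$, and define

$$S_n(u)=\frac1q\sum_iz_i\{1(\varepsilon_i\le c+z_i^Tu)-\tau\},\qquad v_n=-S_n(0).$$

Then $E|v_n|^2=q^{-2}\tau(1-\tau)\sum_i|z_i|^2$ is bounded, so $v_n=O_p(1)$.

*Condition (a).* The vector $qS_n(u)$ is a subgradient of the convex function $L_n$ at $u$. Therefore

$$qS_n(u)^T(\hat u_n-u)\le L_n(\hat u_n)-L_n(u)\le0.$$

*Condition (b).* Fix $u$. We have $S_n(u)+v_n=q^{-1}\sum_iz_i\eta_i$, where the variables $\eta_i=1(\varepsilon_i\le c+z_i^Tu)-1(\varepsilon_i\le c)$ are independent. By C3, uniformly in $i$,

$$\Delta_i:=E\eta_i=F(c+z_i^Tu)-F(c)=\{q+o(1)\}z_i^Tu,$$

and $\operatorname{var}(\eta_i)\le E\eta_i^2=|\Delta_i|$. Hence

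$$\sum_iz_i\Delta_i\to qu,\qquad E\Big|\sum_iz_i(\eta_i-\Delta_i)\Big|^2\le\max_i|\Delta_i|\sum_i|z_i|^2\to0. \tag{5}$$

Chebyshev's inequality gives (b).

*Conclusion.* Lemma 1 gives $\hat u_n=v_n+o_p(1)$. The last $p$ coordinates read

$$\sqrt n(\hat\beta_\tau-\beta)=\frac{D^{-1}}{q(\tau)\sqrt n}\sum_i\tilde x_i\{\tau-1(\varepsilon_i\le F^{-1}(\tau))\}+o_p(1). \tag{6}$$

Multiply by $w_k/W$ and sum over $k$. The factors $q(\tau_k)$ cancel, leaving

$$\sqrt n(\hat\beta_{WQR}-\beta)=\frac{D^{-1}}{W\sqrt n}\sum_i\tilde x_i\xi_i+o_p(1),\qquad\xi_i=\sum_k\frac{\tau_k-1(\varepsilon_i\le F^{-1}(\tau_k))}{\sqrt{\tau_k(1-\tau_k)}}.$$

The $\xi_i$ are iid and bounded, with mean $0$ and variance $V$. By C2 the Lindeberg condition holds, so $n^{-1/2}\sum_i\tilde x_i\xi_i\xrightarrow{D}N(0,VD)$. This proves the stated limit.

Finally, (6) is $O_p(1)$ at each level. Changing the normalized weights by $o_p(1)$, with their sum kept at one, therefore changes $\sqrt n(\hat\beta_{WQR}-\beta)$ by $o_p(1)$. ∎

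### A.3 Proofs of the efficiency bounds

We first find the limit of $V/K^2$. Let $U$ be uniform on $(0,1)$, and set

$$h_t=\frac{t-1(U\le t)}{\sqrt{t(1-t)}},\qquad\text{so that}\qquad\int_0^1h_t\,dt=\frac\pi2-\int_U^1\frac{dt}{\sqrt{t(1-t)}}=\arcsin(2U-1).$$

The terms of $V$ are the correlations $E[h_{\tau_j}h_{\tau_k}]$. Since $(k-1)/K<\tau_k<k/K$, the quantity $V/K^2$ is a Riemann sum of a function that is bounded by one and continuous on $(0,1)^2$. Fubini's theorem applies because $|h_t|\le\{t(1-t)\}^{-1/2}$, and it gives

$$\frac V{K^2}\to\iint E[h_sh_t]\,ds\,dt=E[\arcsin^2(2U-1)]=\int_0^{\pi/2}y^2\cos y\,dy=\frac{\pi^2-8}4. \tag{7}$$

*Proof of Theorem 2.* The monotone function $F^{-1}$ is continuous almost everywhere. Also $F^{-1}(U)$ has density $f$, so it is almost surely a continuity point of $f$. Thus $w(t)=q(t)/\sqrt{t(1-t)}$ is continuous almost everywhere.

Put $t_K=\tau_{\lceil Kt\rceil}$. Then $t_K\to t$ and $W/K=\int_0^1w(t_K)\,dt$. Fatou's lemma and $t(1-t)\le1/4$ give

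$$\liminf_K\frac WK\ge J:=\int_0^1w(t)\,dt\ge2\int_0^1q(t)\,dt=2E[f(\varepsilon)]. \tag{8}$$

Both assertions follow from (7) and (8), with $1/\infty$ read as $0$. ∎

*Proof of Proposition 1.* Let $g=F(1-F)$, and take integrals in $x$ over $\{g>0\}$. The substitution $t=F(x)$ gives $J=\int f^2g^{-1/2}dx$ and $B=\int fg^{1/4}dx$. By the Cauchy–Schwarz inequality, $B^2\le J\int g\,dx$.

If $\varepsilon'$ is an independent copy of $\varepsilon$, then

$$\int g\,dx=\tfrac12E|\varepsilon-\varepsilon'|=\operatorname{cov}\{\varepsilon,2F(\varepsilon)-1\}\le\sigma/\sqrt3,$$

because $2F(\varepsilon)-1$ is uniform on $(-1,1)$. This is the mean-difference bound of Plackett (1947). Hence $\sigma^2J^2\ge3B^4$. By (7) and (8),

$$\theta_1(f)\ge\frac{4\sigma^2J^2}{\pi^2-8}\ge\frac{12B^4}{\pi^2-8}.\qquad∎$$

*Proof of Theorem 3.* Since $\tau_k(1-\tau_k)\le1/4$, we have $W\ge2Q$. The number $C$ is the variance of $\sum_k1(U\le\tau_k)$, which is uniform on $\{0,\dots,K\}$. So $C=K(K+2)/12$, and (4) gives $\mathrm{ARE}_2\ge4C/V=K(K+2)/(3V)$. This bound does not involve $f$, and by (7) it tends to $4/\{3(\pi^2-8)\}$. ∎

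### A.4 Remarks on the conditions

These remarks are not used in the proofs above.

**(1) The condition of Zou and Yuan.** In place of differentiability at $c$, they assume that $F$ has a density and that, in our notation,

$$H_n(u):=\sum_i\int_0^{z_i^Tu}\{F(c+t)-F(c)\}\,dt\to q|u|^2/2\quad\text{for every }u.$$

Theorem 1 remains true under this assumption, with $q>0$. The function $H_n$ is convex with gradient $m_n=\sum_iz_i\Delta_i$ at $u$. Thus $e^Tm_n\le\{H_n(u+se)-H_n(u)\}/s$ for all vectors $e$ and all $s>0$. Letting $n\to\infty$ and then $s\downarrow0$, for both $e$ and $-e$, gives $m_n\to qu$. Continuity of $F$ gives $\max_i|\Delta_i|\to0$. So (5) holds, and the rest of the proof is unchanged.

**(2) Limits in $K$.** Theorem 2 needs some regularity of $f$, since the sums involve only countably many values of $f$, and these can be altered without changing $F$.

If $f$ is bounded and continuous almost everywhere, the limits in Theorems 2 and 3 exist. Indeed, $t_K\ge t/2$ and $1-t_K\ge(1-t)/2$, so $w(t_K)\le2\sup f/\sqrt{t(1-t)}$. Dominated convergence then gives $W/K\to J$ and $Q/K\to E[f(\varepsilon)]$.

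For unbounded $f$ the limit in Theorem 2 can fail to exist. Take $F^{-1}(t)=\int_0^tds/q(s)$, where

$$q(t)=1+\sum_{j\ge1}4^j\big(1-100^j|t-2^{-j}|\big)_+.$$

Along $K+1=2^j$ we have $W\ge4^j$, so $W/K\to\infty$. Along $K+1=3^m$, every $\tau_k$ is at least $2^{-j}/(K+1)$ away from $2^{-j}$. Hence at most $(K+1)(2+2^j)100^{-j}$ levels fall in the $j$th spike, and the spike adds at most $4^j2^{j+1}$ to each of their weights. Summing over $j$ shows that $W/K$ stays bounded along this subsequence.
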